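# On the Multistability of a Single Synaptic Weight in Subthreshold Models with Pair-Based STDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different weights one synapse can keep stable under additive pair-based spike-timing dependent plasticity (STDP). The setting is the slow-fast limit of the two-neuron model of Robert and Vignoud. The synapse is excitatory and the external input is negative, so the output neuron is rectified linear with a positive threshold. The *order* of a weight is the number of input spikes needed to cross the threshold. The *capacity* of a rule is the largest number of orders occupied by stable weights, over all choices of the two STDP amplitudes.

Let $\lambda$ be the input rate and $\gamma_1$ the decay rate of the pre-post window, in units of the membrane decay rate. For all-to-all pairing, the capacity is bounded uniformly in $\lambda$. It equals $1$ if $\lambda\ge1$ or $\gamma_1\le1$, and $\lceil\gamma_1\rceil$ if $\lambda$ is small and $\gamma_1$ is not an integer. For both nearest neighbor schemes, it is equivalent to $c_*\log(1/\lambda)$ as $\lambda\to0$, with an explicit constant $c_*\approx1.969$ independent of the other parameters. For small $\lambda$, suitably tuned anti-Hebbian rules can trap the weight near the threshold divided by an integer.

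## 1. Introduction

A synapse can hold information during spontaneous activity if several values of its weight are stable. Experiments suggest that some synapses have discrete states [14]. Models usually obtain such states by postulating them, as a finite set of levels [1] or as a double-well term in the equation of the weight [7].

Pair-based STDP contains no such ingredient. With additive updates, weights typically move to the bounds imposed on them [19]. With weight-dependent updates, they typically gather around one value [18]. Much of the theory relies on a linear Poisson neuron [12] or on many weak inputs. The choice of the spike pairs that enter the update is known to affect stability [2, 3, 11]. Recent studies treat the fluctuations of the weights [20] and mean-field limits of plastic networks [9].

Robert and Vignoud [15] study one synapse whose effect on the output neuron is not small, and classify its averaged dynamics for three pairing schemes. For an excitatory synapse they take an external input $\nu\ge0$, and find that the scheme matters most when $\nu$ is small. None of the regimes they obtain, by proof or by simulation, has more than one stable positive weight.

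This leads to our question: *can such a synapse have several stable weights, and how many?* We answer it for $\nu<0$, where the output neuron fires only when enough input spikes arrive close together. For sparse input, the fact that this number of spikes is an integer creates multistability. The number of states, counted by the number of spikes they require, stays bounded for all-to-all pairing and grows logarithmically for nearest neighbor pairing.

The closest observation we know is that of Chu and Le Nguyen [13]. Their simulations of a threshold neuron with competing, normalized weights show several metastable states. Here there is one weight, with no normalization and no bound.

The proofs use the law of exponential shot noise [6], also called the generalized Dickman law, which appears in [15] for inhibitory synapses. Its log-concavity for $\lambda\ge1$ is known [8, 10, 21], and its saddle-point analysis is classical [4, 10]. The fact that each additional large atom costs a factor of order $\lambda$ also underlies Feng's large deviations for Poisson–Dirichlet laws with a small parameter [5].

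## 2. Theoretical analysis

### 2.1. Spiking neurons with a threshold

The presynaptic spikes form a Poisson process $\mathcal N_\lambda$ of rate $\lambda$. When the weight is $w>0$, the membrane potential satisfies
$$dX(t)=-X(t)\,dt+w\,\mathcal N_\lambda(dt).$$
Given $X$, the postsynaptic spikes form a Poisson process $\mathcal N_{\beta,X}$ of intensity $\beta(X(t))$, where
$$\beta(x)=(\nu+bx)^+=b(x-\theta)^+,\qquad b>0,\quad \theta=-\nu/b>0 .$$

### 2.2. Pair-based STDP rules

As in [15], a rule is given by amplitudes $B_1,B_2\in\mathbb R$, rates $\gamma_1,\gamma_2>0$ and a matrix $\mathbf K\in\{0,1\}^{2\times2}$. It has two traces,
$$
\begin{aligned}
dZ_1&=-\gamma_1Z_1\,dt+(B_1-K_{11}Z_1(t-))\,\mathcal N_\lambda(dt)-K_{12}Z_1(t-)\,\mathcal N_{\beta,X}(dt),\\
dZ_2&=-\gamma_2Z_2\,dt+(B_2-K_{22}Z_2(t-))\,\mathcal N_{\beta,X}(dt)-K_{21}Z_2(t-)\,\mathcal N_\lambda(dt).
\end{aligned}
$$
The weight changes in proportion to $Z_1$ at postsynaptic spikes and to $Z_2$ at presynaptic spikes. The three schemes of [15] are:

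- PA, all-to-all: $\mathbf K=0$;
- PNS, nearest neighbor symmetric: $\mathbf K$ is the identity;
- PNR, nearest neighbor symmetric reduced: all entries of $\mathbf K$ are $1$.

A rule is *Hebbian* if $B_1>0>B_2$ and *anti-Hebbian* if $B_1<0<B_2$.

### 2.3. Slow-fast limit and capacity

The averaging principle of [15–17] leads to the equation
$$\frac{dw}{dt}=f^{\mathbf K}(w),\qquad f^{\mathbf K}(w)=\mathbb E\big[\beta(X)Z_1+\lambda Z_2\big],\tag{1}$$
where $(X,Z_1,Z_2)$ is stationary with the weight frozen at $w$. All our results concern (1).

A *fixed point* is a zero $w>0$ of $f^{\mathbf K}$. It is *stable* if $f^{\mathbf K}$ is positive just to its left and negative just to its right. A *trap* is an interval $[w_1,w_2]$ with $f^{\mathbf K}(w_1)>0>f^{\mathbf K}(w_2)$. A solution that enters a trap stays in it.

**Definition.** The *order* of $w$ is $\lfloor\theta/w\rfloor+1$, the least number of presynaptic spikes that can make the neuron fire from rest. The *capacity* $\mathcal C^{\mathbf K}(\lambda)$ is the supremum, over $(B_1,B_2)\in\mathbb R^2$, of the number of distinct orders of the stable fixed points.

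A synapse of order $1$ relays single spikes, one of order $2$ detects doublets, and so on. The capacity counts how many of these functions the same rule can maintain.

The parameters $b,\theta,\gamma_1,\gamma_2$ are fixed throughout. For $B_1\ne0$, the fixed points depend on the amplitudes only through
$$z=-\frac{\lambda B_2}{(\gamma_2+K_{21}\lambda)B_1}.$$
Indeed, Appendix A shows that $f^{\mathbf K}(w)$ has the sign of $B_1\big(R^{\mathbf K}(\theta/w)-z\big)$, for a positive function $R^{\mathbf K}$ that does not depend on $B_1,B_2$.

## 3. Results

### 3.1. A threshold reverses the stabilizing polarity

Set
$$A_1=\frac{B_1}{\gamma_1}+\frac{B_2}{\gamma_2}+\frac{B_1}{\lambda(1+\gamma_1)} .$$
Up to a positive factor, this is the coefficient $A_1^{\rm PA}$ of [15].

**Theorem 1.** *Consider the scheme PA with $(B_1,B_2)\neq(0,0)$, and assume that $\lambda\ge1$ or $\gamma_1\le1$.*

- *If $B_1>0>A_1$, there is exactly one fixed point, and it attracts every solution with $w(0)>0$.*
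- *If $B_1<0<A_1$, there is exactly one fixed point, and it is repelling.*
- *Otherwise there is no fixed point.*

*In particular $\mathcal C^{\rm PA}(\lambda)=1$.*

**Discussion.** For $\nu>0$, only anti-Hebbian all-to-all rules have a stable weight [15]. Under the assumptions of Theorem 1, only Hebbian ones do. These are exactly the Hebbian rules that prune the synapse when $\nu=0$. As the weight falls, an output spike requires more input spikes, and each of them adds to potentiation.

### 3.2. All-to-all pairing has bounded capacity

**Theorem 2.**

(a) *If $K_{11}=0$, then $\sup_{0<\lambda\le1}\mathcal C^{\mathbf K}(\lambda)<\infty$.*

(b) *There is $\lambda_0>0$, depending only on $\gamma_1$, such that for $\lambda<\lambda_0$,*
$$\lceil\gamma_1\rceil\le\mathcal C^{\rm PA}(\lambda)\le\lfloor\gamma_1\rfloor+1 .$$
*The lower bound is obtained with Hebbian rules. The two bounds coincide unless $\gamma_1$ is an integer.*

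**Discussion.** By Theorems 1 and 2, an all-to-all synapse is multistable for some input rate and amplitudes if and only if $\gamma_1>1$. This means that the pre-post window is shorter than the membrane time constant.

The reason is the shape of $R^{\rm PA}$. For $\gamma_1>1$ and $\lambda\to0$, it converges pointwise to a sawtooth (Lemma 3),
$$R_0(a)=n-\gamma_1(n-a)+O(1/n),\qquad n-1\le a<n .$$
Each tooth has height close to $\gamma_1$ and lies one unit above the previous one. A well-chosen horizontal line therefore cuts $\lceil\gamma_1\rceil$ teeth.

Low orders can already coexist. For $\gamma_1=3$, integrating the density of Lemma 3 gives
$$R_0(0+)=\tfrac14,\qquad R_0(1-)=1,\qquad R_0(1)=\frac{23}{12(12-\pi^2)}<0.9,\qquad R_0(2-)=2 .$$
For fixed $z\in(0.9,1)$ and small $\lambda$, the Hebbian rule thus has a trap of order $1$ and a trap of order $2$.

### 3.3. Nearest neighbor pairing has logarithmic capacity

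Let $c_*\approx1.969$ be the unique positive solution of
$$c_*^2\big(1-e^{-1/c_*}\big)=\min_{x>0}\,x^2\big(e^{1/x}-1\big).$$

**Theorem 3.** *If $K_{11}=1$, in particular for PNS and PNR, then*
$$\lim_{\lambda\to0}\frac{\mathcal C^{\mathbf K}(\lambda)}{\log(1/\lambda)}=c_* .$$
*The lower bound is obtained with Hebbian rules.*

**Discussion.** Theorems 2 and 3 cover all sixteen matrices $\mathbf K$. The capacity is unbounded as $\lambda\to0$ exactly when a presynaptic spike erases the trace of the earlier ones.

When $w$ is barely above $\theta/n$, the neuron fires mainly after $n$ almost simultaneous inputs. The all-to-all trace is then close to $nB_1$, while the nearest neighbor trace is close to $B_1$ for every $n$. In the second case all teeth reach the same height, and one horizontal line can cut many of them. The teeth remain sharp for orders comparable to $\log(1/\lambda)$, and their two envelopes on this scale determine $c_*$.

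### 3.4. Anti-Hebbian rules quantize the weight

Changing the signs of both amplitudes makes the steep sides of the teeth stable.

**Theorem 4.** *Consider either the scheme PA with $\gamma_1>1$ and $q=\lceil\gamma_1\rceil-1$, or a scheme with $K_{11}=1$ and any integer $q\ge1$. There are an integer $n\ge1$ and a nonempty open interval $\mathcal J\subset(0,\infty)$ with the following property. For $z\in\mathcal J$, every small enough $\eta>0$ and all $\lambda<\lambda_0(z,\eta)$, the anti-Hebbian rules with parameter $z$ have the $q$ traps*
$$\Big[\frac{\theta}{j+\eta},\frac{\theta}{j-\eta}\Big],\qquad j=n,\dots,n+q-1 .$$

The limiting weights $\theta/j$ do not move when $z$ varies in $\mathcal J$.

Table 1 compares the two ranges of external input.

| Scheme | Stable weights for $\nu\ge0$, from [15] | Capacity for $\nu<0$ and small $\lambda$ |
|---|---|---|
| PA | at most one | $\lceil\gamma_1\rceil$, or possibly $\gamma_1+1$ if $\gamma_1\in\{2,3,\dots\}$ |
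| PNS | at most one | $(c_*+o(1))\log(1/\lambda)$ |
| PNR | at most one in simulations | $(c_*+o(1))\log(1/\lambda)$ |

*Table 1. Stable states of an excitatory synapse.*

## 4. Conclusion

A threshold and a sparse Poisson input are enough for additive STDP to maintain several weights at one synapse. The pairing scheme decides whether the capacity is bounded or logarithmic.

These states have a cost. In our constructions $|B_2/B_1|$ is of order $1/\lambda$, and the lower bound of Theorem 3 tunes $1-z$ on the scale $\log^{-2}(1/\lambda)$. At a given weight of order $n$, the output rate is of order $\lambda^n$, so high orders relax slowly.

Three questions remain open. Outside Theorem 1, we bound the number of orders, but not the number of fixed points sharing one order. For integers $\gamma_1\ge2$, the bounds of Theorem 2(b) differ by one. We also do not study transitions between the states at a positive learning rate.

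## References

1. H. Abarbanel, S. Talathi, L. Gibb, M. Rabinovich. Synaptic plasticity with discrete state synapses. arXiv:q-bio/0501026.
2. B. Babadi, L. F. Abbott. Stability and competition in multi-spike models of spike-timing dependent plasticity. *PLoS Comput. Biol.* 12 (2016).
3. A. Burkitt, H. Meffin, D. Grayden. Spike-timing-dependent plasticity: the relationship to rate-based learning for models with weight dynamics determined by a stable fixed point. *Neural Comput.* 16 (2004).
4. N. G. de Bruijn. The asymptotic behaviour of a function occurring in the theory of primes. *J. Indian Math. Soc.* 15 (1951).
5. S. Feng. Poisson–Dirichlet distribution with small mutation rate. *Stochastic Process. Appl.* 119 (2009).
6. E. Gilbert, H. Pollak. Amplitude distribution of shot noise. *Bell Syst. Tech. J.* 39 (1960).
7. M. Graupner, N. Brunel. Calcium-based plasticity model explains sensitivity of synaptic changes to spike pattern, rate, and dendritic location. *PNAS* 109 (2012).
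8. B. G. Hansen. On log-concave and log-convex infinitely divisible sequences and densities. *Ann. Probab.* 16 (1988).
9. P. Helson, E. Tanré, R. Veltz. Mean-field analysis of a neural network with stochastic STDP. arXiv:2510.02545.
10. D. Hensley. The convolution powers of the Dickman function. *J. London Math. Soc.* 33 (1986).
11. E. Izhikevich, N. Desai. Relating STDP to BCM. *Neural Comput.* 15 (2003).
12. R. Kempter, W. Gerstner, J. L. van Hemmen. Hebbian learning and spiking neurons. *Phys. Rev. E* 59 (1999).
13. D. Chu, H. Le Nguyen. Constraints on Hebbian and STDP learned weights of a spiking neuron. arXiv:2012.07664.
14. C. Petersen, R. Malenka, R. Nicoll, J. Hopfield. All-or-none potentiation at CA3-CA1 synapses. *PNAS* 95 (1998).
15. Ph. Robert, G. Vignoud. On the spontaneous dynamics of synaptic weights in stochastic models with pair-based STDP. arXiv:2111.07919.
16. Ph. Robert, G. Vignoud. Averaging principles for Markovian models of plasticity. *J. Stat. Phys.* 183 (2021).
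17. Ph. Robert, G. Vignoud. Stochastic models of neural synaptic plasticity: a scaling approach. *SIAM J. Appl. Math.* 81 (2021).
18. M. van Rossum, G. Bi, G. Turrigiano. Stable Hebbian learning from spike timing-dependent plasticity. *J. Neurosci.* 20 (2000).
19. S. Song, K. Miller, L. F. Abbott. Competitive Hebbian learning through spike-timing-dependent synaptic plasticity. *Nat. Neurosci.* 3 (2000).
20. J. Stubenrauch, N. Auer, R. Kempter, B. Lindner. Stochastic synaptic dynamics under learning. *PRX Life* 4 (2026), 023006.
21. M. Yamazato. On strongly unimodal infinitely divisible distributions. *Ann. Probab.* 10 (1982).

## Appendix A. The drift seen from a postsynaptic spike

Write $\gamma=\gamma_1$, $a=\theta/w$ and $L=\log(1/\lambda)$. Weights of order $n$ correspond to $a\in[n-1,n)$. Constants never depend on $\lambda$, $B_1$ or $B_2$.

Extend the spike trains to $\mathbb R$. Let $T_1<T_2<\cdots$ be the ages of the presynaptic spikes at time $0$. The points $U_i=e^{-T_i}$ form a Poisson process of intensity $\lambda\,du/u$ on $(0,1)$. Set
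$$Y=\sum_iU_i,\qquad Z=\sum_iU_i^\gamma,\qquad \zeta=\sum_{i\in\mathcal I}U_i^\gamma,$$
where $\mathcal I=\{1,2,\dots\}$ if $K_{11}=0$ and $\mathcal I=\{1\}$ if $K_{11}=1$. The same quantities at time $t$ are written $Y(t)$ and $\zeta(t)$, so that $X(t)=wY(t)$.

Define $G_0(a)=\mathbb P(Y>a)$ and
$$G_k(a)=\frac{\mathbb E\big[((Y-a)^+)^k\big]}{k!}\quad(k\ge1),\qquad \Lambda(s,t)=\frac{b\theta}{a}\int_s^t(Y(r)-a)^+dr .$$
Let $\mathbb P_a$ be the probability with density $(Y-a)^+/G_1(a)$, and put $\xi=Y-a$. This is the law of the input seen from a postsynaptic spike.

For $a<a'$, the ratio $(y-a')^+/(y-a)$ is nondecreasing on $(a,\infty)$ and increasing on $(a',\infty)$. Since $Y$ has a positive density,
$$\mathbb P_{a'}(Y>y)>\mathbb P_a(Y>y)\qquad\text{for all }y>a.\tag{2}$$

Finally, let $\chi_t=1$ if $K_{21}=0$. If $K_{21}=1$, let $\chi_t$ be the indicator that $(0,t)$ contains no presynaptic spike.

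**Lemma 1.** *Set*
$$S_1(a)=\mathbb E_a\Big[\sum_{i\in\mathcal I}U_i^\gamma e^{-K_{12}\Lambda(-T_i,0)}\Big],\qquad
S_2(a)=(\gamma_2+K_{21}\lambda)\int_0^\infty e^{-\gamma_2t}\,\mathbb E_a\big[\chi_te^{-K_{22}\Lambda(0,t)}\big]dt .$$
*The function $R^{\mathbf K}=S_1/S_2$ is positive and locally Lipschitz on $(0,\infty)$. For $B_1\neq0$,*
$$f^{\mathbf K}(\theta/a)=B_1\,\frac{b\theta\,G_1(a)}{a}\,S_2(a)\,\big(R^{\mathbf K}(a)-z\big).$$

*Proof.* The spike of age $T_i$ contributes $B_1U_i^\gamma$ to $Z_1(0)$ unless it has been erased. Given the input, it survives with probability $\mathbf 1_{\{i\in\mathcal I\}}e^{-K_{12}\Lambda(-T_i,0)}$. Since $\beta(X)=b\theta(Y-a)^+/a$, this gives the term in $S_1$.

Likewise, a postsynaptic spike at time $-t$ contributes $B_2e^{-\gamma_2t}$ to $Z_2(0)$ unless it has been erased. Integrating against the intensity $\beta(X(-t))$ and shifting time by $t$ gives the term in $S_2$.

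The Lipschitz property follows from $|\partial_a[(y-a)^+/a]|\le y/a^2$ and the finiteness of the moments of $Y$ and $Z$. ∎

If $B_1=0$, the same computation shows that there is no stable fixed point. For PA we have $S_2=1$, and we write $R=R^{\rm PA}$, so that $R(a)=\mathbb E_a[Z]$.

Almost every level set of a locally Lipschitz function is locally finite, by Banach's indicatrix theorem. For such a level $z$, every trap contains a stable fixed point. Finitely many traps persist under a small change of $z$. To bound the capacity from below, it is therefore enough to find traps contained in distinct orders.

## Appendix B. Estimates for the shot-noise distribution

We use the following classical facts [6]. The variable $Y$ has a density $Q$, continuous and positive on $(0,\infty)$ and proportional to $y^{\lambda-1}$ on $(0,1]$. Moreover,
$$yQ(y)=\lambda\int_{y-1}^yQ,\qquad \log\mathbb E[e^{sY}]=\lambda\int_0^1(e^{su}-1)\frac{du}u .\tag{3}$$
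We have $G_{k+1}'=-G_k$. Integrating the first identity against $((y-x)^+)^k/k!$ gives
$$xG_k(x)+(k+1)G_{k+1}(x)=\lambda\int_{x-1}^xG_k .\tag{4}$$

In this appendix $\lambda\le1$. The central quantity is half the mean overshoot,
$$\sigma(a)=\frac{G_2(a)}{G_1(a)}=\tfrac12\mathbb E_a[\xi],\qquad\text{with}\quad\bar\sigma(a)=\sup_{x\ge a}\sigma(x).$$

### B.1. Uniform bounds

**Lemma 2.**

(i) *$Q$ is nonincreasing on $(0,\infty)$, and $\sigma'(x)\ge-1/(x+1)$ for $x>0$.*

(ii) *For $a\ge1$, $\bar\sigma(a)\le\sigma(a)+1/a$.*

(iii) *For $a\ge2$,*
$$\bar\sigma(a)\le\frac1{L+\log a}+\frac1{a-1},\qquad\log\Big(1+\frac1{a\sigma(a)}\Big)\le\frac{L+2\log a}{a-1}.$$

(iv) *For integers $k\ge1$, $\mathbb E_a[\xi^k]\le(k+1)!\,\sigma(a)\bar\sigma(a)^{k-1}$.*

*Proof.* (i) By (3) and induction, $Q_j=(-1)^jQ^{(j)}$ exists on $(j,\infty)$ and satisfies
$$yQ_j(y)=(j-\lambda)Q_{j-1}(y)+\lambda Q_{j-1}(y-1),\qquad j\ge1 .$$
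So $Q_j\ge0$, and $Q_j$ decays faster than any power. With the form of $Q$ on $(0,1]$, the case $j=1$ shows that $Q$ is nonincreasing. For $x>j$, integration by parts gives
$$G_k(x)=\int_x^\infty\frac{(y-x)^{k+j}}{(k+j)!}\,Q_j(y)\,dy .$$
The Cauchy–Schwarz inequality yields $G_0G_2\ge\frac{j+1}{j+2}G_1^2$. Hence $\sigma'=-1+G_0G_2/G_1^2\ge-1/(j+2)$. Take $j=\lceil x\rceil-1$.

(ii) The Cauchy–Schwarz inequality also gives $3G_1G_3>2G_2^2$. By (4),
$$\frac{\int_{x-1}^x\sigma G_1}{\int_{x-1}^xG_1}=\frac{xG_2(x)+3G_3(x)}{xG_1(x)+2G_2(x)}>\sigma(x).$$
For $a'>a$, the maximum of $\sigma$ on $[a-1,a']$ is therefore attained in $[a-1,a]$. On that interval, (i) gives
$$\sigma(a-u)\le\sigma(a)+u/a,\qquad0\le u\le1.\tag{5}$$

(iii) We have $(\log G_2)'=-1/\sigma$. Using (4) with $k=2$ for the inequality and $k=1$ for the last equality,
$$a\le\lambda\frac{G_2(a-1)}{G_2(a)}=\lambda\exp\Big(\int_{a-1}^a\frac1\sigma\Big)=\frac a{\sigma(a)}+2+\lambda .$$
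Thus $\sigma(x)\le1/(L+\log a)$ for some $x\in[a-1,a]$, and (ii) at $x$ gives the first bound.

Put $r=1+1/(a\sigma(a))$. By (5), the exponential is at least $r^a$. The right-hand side is at most $a^2r$. So $\lambda r^{a-1}\le a^2$, which is the second bound.

(iv) Integrating $G_2\le\bar\sigma(a)G_1$ repeatedly gives $G_{k+1}\le\bar\sigma(a)G_k$ on $[a,\infty)$ for $k\ge1$. Now use $\mathbb E_a[\xi^k]=(k+1)!\,G_{k+1}(a)/G_1(a)$. ∎

### B.2. Bounded orders

Let $H_N=\sum_{i>N}U_i$. For $a\in[N-1,N)$, let $\pi_a$ be the probability on $(0,1)^N$ with density proportional to
$$\frac{(u_1+\dots+u_N-a)^+}{u_1\cdots u_N}.$$
This function is at most $1$, because $\prod u_i\ge1-\sum(1-u_i)$. By dominated convergence, $\pi_a$ is right-continuous in $a$. Under $\pi_a$ we write $\xi=\sum u_i-a$.

**Lemma 3.**

(i) *For fixed $N\ge1$, $p\ge1$ and $\eta\in(0,1)$, we have $\mathbb E_a[H_N^p]=O(\lambda)$ uniformly in $0<a\le N-\eta$.*

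(ii) *For fixed $a>0$ and $p\ge1$, $\mathbb E_a[\xi^p]\to\pi_a[\xi^p]$ as $\lambda\to0$. If $\gamma>1$, then $R(a)\to R_0(a):=\pi_a[\sum u_i^\gamma]$.*

(iii) *If $\gamma>1$ and $a\in[N-1,N)$, then $0\le R_0(a)-N+\gamma(N-a)\le C/N$, where $C$ depends only on $\gamma$.*

(iv) *For integers $n\ge1$, $\pi_n[\xi^2]\le6/((n+3)(n+4))$.*

*Proof.* The vector $(U_1,\dots,U_N)$ has density $\lambda^Nu_N^\lambda/\prod u_i$ on $\{1>u_1>\dots>u_N>0\}$. Hence $G_1(a)\ge G_1(N-\eta)\ge c_0\lambda^N$ for $a\le N-\eta$, with $c_0>0$.

Also $H_N=U_NY'$, where $Y'$ is a copy of $Y$ independent of $U_N$. Since $\mathbb E[U_N^p]\le\lambda^N$ and $\mathbb E[Y^p]=O(\lambda)$, we get $\mathbb E[H_N^p]=O(\lambda^{N+1})$. With $Y\le N+H_N$, this proves (i).

The same bound shows that dropping the points $U_i$, $i>N$, changes the numerators and the denominator in (ii) by $O(\lambda^{N+1})$. Divide them by $\lambda^N$ and let $u_N^\lambda\uparrow1$ to obtain (ii).

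For (iii), put $v_i=1-u_i$ and $d=N-a$. Let $\pi'$ be the law under which $(v_1,\dots,v_N,\xi)/d$ is Dirichlet$(1,\dots,1,2)$. Then $\pi_a$ is $\pi'$ reweighted by $\prod(1-v_i)^{-1}\ge1$. On $\{\max v_i\le1/2\}$ this weight is at most $4$, so $\pi_a\le4\pi'$ there.

The rest of the support is empty unless $d>1/2$, and has volume at most $N(d/2)^N/N!$. The normalizing constant of $\pi_a$ is at least $d^{N+1}/(N+1)!$. This part therefore has probability at most $2N(N+1)2^{-N}$. It follows that $\pi_a[\xi+\sum v_i^2]=O(1/N)$. To conclude, note that
$$0\le\sum u_i^\gamma-N+\gamma d\le\gamma\xi+C\sum v_i^2 .$$

For (iv), take $N=n+1$ and $d=1$. Under $\pi'$, $\xi$ is Beta$(2,n+1)$ and independent of the direction $v/\sum v_i$. For each direction, the weight is decreasing in $\xi$. Hence $\pi_n[\xi^2]\le\pi'[\xi^2]$, which is the stated bound. ∎

### B.3. Logarithmic orders

For $x>0$, let $d_x=1/(e^{1/x}-1)$. Let $D_x(t)$ be the element of $(d_x,d_x+1]$ congruent to $-t$ modulo $1$. This function has slope $-1$ and upward jumps of size $1$.

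**Lemma 4.** *Let $\lambda\to0$, let $k=k(\lambda)$ be integers with $k/L\to x\in(0,\infty)$, and let $t_\lambda\to t>0$. Then*
$$D_x(t-)\le\liminf k\sigma(k+t_\lambda)\le\limsup k\sigma(k+t_\lambda)\le D_x(t+).$$

*Proof.* Put $\omega_k=\lambda^k/(k!)^2$. We first show that, for fixed $t>0$,
$$\frac1L\log\frac{G_2(k+t)}{\omega_k}\longrightarrow F(t):=\max_{j\in\mathbb Z,\ j>t}\big(x\log(j-t)-j\big).\tag{6}$$
We use the identity $\int_{\mathbb R_+^n}\frac12((d-\sum v_i)^+)^2dv=d^{n+2}/(n+2)!$.

*Lower bound.* Fix $j>t$, and let $n=k+j$ and $d=j-t$. Restrict to the event that exactly $n$ points exceed $1/2$. Using $1/u\ge1$ and $2^{-\lambda}\ge1/2$,
$$G_2(k+t)\ge\frac{\lambda^n}{2\,n!}\cdot\frac{d^{n+2}-n((d-\frac12)^+)^{n+2}}{(n+2)!}=\omega_k\,\lambda^jd^k\,e^{O(\log L)} .$$

*Upper bound.* The points below $L^{-3}$ have a sum distributed as $L^{-3}Y$. By (3), $\mathbb E[e^{LY}]\le e$, so this sum exceeds $1/L$ with probability at most $e^{1-L^3}$. By Cauchy–Schwarz, that event contributes $O(e^{-L^3/2})$ to $G_2$. This is negligible, since $\log\omega_k=O(L^2)$.

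On $[L^{-3},1]$, convexity of $-\log u$ gives $1/u\le e^{\ell(1-u)}$ with $\ell=O(\log L)$. With $t'=t-1/L$, the remaining contribution is at most
$$\sum_{j>t'}\frac{\lambda^{k+j}e^{\ell j}(j-t')^{k+j+2}}{(k+j)!\,(k+j+2)!}\le C\omega_k\sum_{j>t'}e^{-(L-\ell)j}(j-t')^k ,$$
because $j^{j+2}/(j!\,(j+2)!)$ is bounded. Beyond a fixed index, the terms of the last sum are at most $e^{-Lj/2}$. This proves (6).

*Differentiation.* We have $x\log(d+1)-1>x\log d$ exactly when $d<d_x$. The maximum in (6) is thus attained at $j-t=D_x(t)$. So $F$ is continuous, and $F'=-x/D_x$ between the jumps of $D_x$. Since $(\log G_2)'=-1/\sigma$, (6) gives
$$\int_{t_1}^{t_2}\frac{du}{k\sigma(k+u)}\longrightarrow\int_{t_1}^{t_2}\frac{du}{D_x(u)},\qquad0<t_1<t_2 .$$
By Lemma 2(i), $u\mapsto k\sigma(k+u)+u$ is nondecreasing for $u>0$. For small $h>0$, we eventually have $k\sigma(k+u)\le k\sigma(k+t_\lambda)+3h$ on $[t-2h,t-h]$. Applying the last limit on this interval and letting $h\to0$ gives the first inequality. The interval $[t+h,t+2h]$ gives the last one in the same way. ∎

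### B.4. Very large orders

The next lemma is the classical saddle-point estimate, with the uniformity in $\lambda$ that we need. For $a>\lambda$, let $s=s(a)>0$ solve $\lambda(e^s-1)/s=a$. It is increasing in $a$.

**Lemma 5.** *There is an absolute constant $a_1$ such that $s(a)\sigma(a)=1+O(1/a)$, uniformly for $a\ge\max(a_1,e^{L/10})$.*

*Proof.* In this range $1\le s\le C\log a$. Let $V$ have density $\lambda e^{su}/a$ on $(0,1)$. Laplace inversion and (3) give, for $k=1,2$,
$$s^{k+1}G_k(a)=\frac{\mathbb E[e^{s(Y-a)}]}{2\pi}\int_{\mathbb R}\frac{\varphi(t)\,dt}{(1+it/s)^{k+1}},\qquad\varphi(t)=\exp\Big(a\,\mathbb E\Big[\frac{e^{itV}-1-itV}V\Big]\Big).$$
We have
$$e^{-at^2/2}\le|\varphi(t)|\le\exp\big(-a\,\mathbb E[1-\cos tV]\big),$$
and the phase of $\varphi(t)$ is at most $a|t|^3/6$ in absolute value.

For $|t|\ge\pi$,
$$|\mathbb E e^{itV}|^2=\frac{s^2}{s^2+t^2}\Big(1+\frac{\sin^2(t/2)}{\sinh^2(s/2)}\Big)\le\frac{s^2+4}{s^2+\pi^2}.$$
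This range therefore contributes $O(se^{-c_0a/s^2})=O(a^{-3/2})$ to the integral, with $c_0>0$ absolute.

For $|t|\le\pi$, we have $|\varphi(t)|\le e^{-c_0at^2}$, because $\mathbb E[V^2]\ge1/3$. The real part of the integrand is $|\varphi(t)|(1+O(t^2+a^2t^6))$.

Both integrals are thus equal to $\int_{-\pi}^\pi|\varphi|+O(a^{-3/2})$, and $\int_{-\pi}^\pi|\varphi|$ is at least a constant times $a^{-1/2}$. Their ratio is $s\sigma(a)$. ∎

## Appendix C. Proofs

### C.1. Resets by postsynaptic spikes

**Lemma 6.** *There is $a_0$ such that, uniformly for $\lambda\le1$ and $a\ge a_0$,*
$$R^{\mathbf K}(a)=R(a)+O(1/a)\qquad\text{if }K_{11}=0,$$
$$1-R^{\mathbf K}(a)=\frac{\gamma\sigma(a)}a+O\Big(\frac{\sigma(a)}{a^2}+\frac\lambda{a^3}\Big)\qquad\text{if }K_{11}=1 .$$

*Proof.* By Lemma 2, we may choose $a_0$ so that $\bar\sigma(a_0)\le1/2$ for all $\lambda\le1$. Then $\mathbb E_a[\xi^2+\xi^3]=O(\sigma(a))$ and $\mathbb E_a[e^{3\xi/2}]=O(1)$.

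With $g=\min(\gamma_1,\gamma_2)$, define for $y\ge a$
$$\Psi(y)=\frac{b\theta}a\int_0^\infty e^{-gt}\,\mathbb E\big[(Y(t)-a)^+\,\big|\,Y(0)=y\big]dt .$$
Write $Y(t)=ye^{-t}+\widetilde Y(t)$, where $\widetilde Y(t)$ comes from the spikes in $(0,t]$. We have
$$(Y(t)-a)^+\le(ye^{-t}-a)^++e^{-(a-ye^{-t})^+}\big(e^{\widetilde Y(t)}-1\big).$$
The first term has time integral at most $(y-a)^2/(2a)$. For the second, use
$$\mathbb E[e^{\widetilde Y(t)}]-1\le C\lambda t,\qquad a-ye^{-t}\ge a(1-e^{-t})-(y-a).$$
Since $\int_0^\infty te^{-gt-a(1-e^{-t})}dt=O(a^{-2})$, we obtain, on $\{Y>a\}$,
$$\Psi(Y)\le C\big(\xi^2/a^2+\lambda e^\xi/a^3\big).$$

The inequality $1-e^{-\Lambda}\le\Lambda$ gives $0\le1-S_2(a)\le C\,\mathbb E_a[\Psi(Y)]$. Next, $\sum_{i\in\mathcal I}U_i^\gamma\mathbf 1_{\{T_i>t\}}\le e^{-\gamma t}\zeta(-t)$. Therefore
$$0\le\mathbb E_a[\zeta]-S_1(a)\le\frac{b\theta}{aG_1(a)}\int_0^\infty e^{-\gamma t}\,\mathbb E\big[\zeta(-t)(Y(-t)-a)^+(Y(0)-a)^+\big]dt\le\mathbb E_a[\zeta\,\Psi(Y)],$$
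where the last step uses stationarity and the Markov property.

If $K_{11}=0$, then $\zeta=Z$, and $\mathbb E[Z\mid Y]\le CY$ on $\{Y\ge1\}$ by (7) below. The error in $S_1$ is $O(1/a)$, the error in $S_2$ is $O(1/a^2)$, and $R(a)=O(a)$. This proves the first claim.

If $K_{11}=1$, then $\zeta\le1$, and both errors are $O(\sigma(a)/a^2+\lambda/a^3)$. Moreover,
$$\mathbb P_a(T_1>t)=e^{-(1+\lambda)t}\,\frac{G_1(ae^t)}{G_1(a)} .$$
Integrate against $\gamma e^{-\gamma t}dt$ and substitute $ae^t=a+x$:
$$1-\mathbb E_a[U_1^\gamma]=\frac\gamma{aG_1(a)}\int_0^\infty\frac{G_1(a+x)\,dx}{(1+x/a)^{2+\lambda+\gamma}}=\frac{\gamma\sigma(a)}a+O\Big(\frac{G_3(a)}{a^2G_1(a)}\Big).$$
Since $G_3(a)/G_1(a)\le\sigma(a)\bar\sigma(a)$, the second claim follows. ∎

### C.2. All-to-all STDP

Let $m(y)=\mathbb E[Z\mid Y=y]$, so that $R(a)=\mathbb E_a[m(Y)]$. Apply the Mecke formula to $\mathbb E[Z\phi(Y)]$ and $\mathbb E[YZ\phi(Y)]$, for test functions $\phi$. With $M=mQ$, this gives
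$$M(y)=\lambda\int_0^1u^{\gamma-1}Q(y-u)\,du,\qquad yM(y)=\lambda\int_0^1\big(M(y-u)+u^\gamma Q(y-u)\big)du .$$
In particular $m$ is locally absolutely continuous on $(0,\infty)$ and proportional to $y^\gamma$ on $(0,1]$.

Let $V_y$ have density proportional to $Q(y-u)$ on $(0,1)$, and put $\mu(y)=m(y)/y$. By (3), the two identities read
$$\mu(y)=\mathbb E[V_y^{\gamma-1}],\qquad m(y)=\mathbb E\big[m(y-V_y)+V_y^\gamma\big].$$
For $\lambda\le1$ and $y\ge1$, the density of $V_y$ is nondecreasing by Lemma 2(i). Comparison with the uniform law shows that, in this range,
$$\mu(y)\ \text{ lies between }1\text{ and }1/\gamma .\tag{7}$$

**Lemma 7.** *Let $\lambda>0$.*

(i) *The function $m(y)/y^\gamma$ is nondecreasing if $\gamma\le1$, and nonincreasing if $\gamma\ge1$.*

(ii) *If $\gamma>1$ and $y\ge a\ge2$, then $\mu(y)\ge\min_{[a-1,a]}\mu$.*

*Proof.* (i) For $\gamma=1$ we have $m(y)=y$, so assume $\gamma\ne1$. Differentiating the equations for $yM$ and $yQ$ gives
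$$m'(y)=\frac{\gamma m(y)}y+p(y)\big(m(y)-m(y-1)-1\big),\qquad p(y)=\frac{\lambda Q(y-1)}{yQ(y)},$$
where terms containing $p$ vanish for $y<1$. Set
$$\kappa(y)=\frac{y-m(y)}{\gamma-1},\qquad\delta(y)=\kappa(y)-\kappa(y-1)\quad(y\ge1).$$
Each $U_i-U_i^\gamma$ has the sign of $\gamma-1$, so $\kappa>0$ on $(0,\infty)$. Also $\kappa(0)=0$, so $\delta(1)>0$. Since $(m/y^\gamma)'=-(\gamma-1)y^{-\gamma}p\,\delta$, it suffices to prove that $\delta$ never vanishes.

The equation for $m$ becomes $\kappa'=\gamma\kappa/y-1+p\delta$. Hence
$$\delta(y)=J(y)+\int_{y-1}^yp\delta,\qquad J(y)=\int_{y-1}^y\Big(\frac{\gamma\kappa(x)}x-1\Big)dx .\tag{8}$$
The positivity of $\kappa(y-1)$ gives $J'(y)<\gamma\delta(y)/y$ for $y>1$.

Suppose that $\delta$ has a first zero $y_0>1$. By (8), $J(y_0)<0$. Differentiating (8) on $(y_0,y_0+1)$ gives $\delta'<(\gamma/y+p)\delta$. Thus $\delta<0$ on $(y_0,y_0+1]$.

As long as $\delta$ stays negative, $J$ decreases, and (8) gives $\delta(y)\le J(y_0)$ for $y\ge y_0+1$. So $\delta$ never returns to zero, and $\delta\le J(y_0)<0$ on $[y_0+1,\infty)$. Then $\kappa(y_0+n)\to-\infty$, which contradicts $\kappa>0$.

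(ii) Let $y>1$ and $V=V_y$. Chebyshev's association inequality gives $\mathbb E[V^\gamma]>\mathbb E[V]\,\mu(y)$. Inserting this in the identity for $m$,
$$\mu(y)\,\mathbb E[y-V]>\mathbb E\big[(y-V)\,\mu(y-V)\big].$$
So $\mu(y)$ exceeds an average of $\mu$ over $[y-1,y]$. The minimum of $\mu$ on any interval $[a-1,a']$ with $a'\ge a$ is therefore attained in $[a-1,a]$. ∎

**Proof of Theorem 1.** If $\gamma\le1$, then $m$ is increasing by Lemma 7(i). If $\lambda\ge1$, we use the known fact that $Q$ is log-concave [21]; see also [8, 10]. Then $Q(y-u)/Q(y)$ is nondecreasing in $y$ for every $u>0$, and so is $m=M/Q$.

In both cases $m(y)\to\infty$. This follows from $m(y)\ge y$ if $\gamma\le1$, and from Lemma 7(ii) if $\gamma>1$. By (2), $R$ is strictly increasing. It tends to infinity, and
$$R(0+)=\frac{\mathbb E[YZ]}{\mathbb E[Y]}=\frac\lambda\gamma+\frac1{1+\gamma}.$$
For $B_1\neq0$ we have $R(0+)-z=\lambda A_1/B_1$, and Lemma 1 gives the result. For $B_1=0$, the drift has the sign of $B_2$ everywhere. ∎

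**Proof of Theorem 2(a).** We show that for every $\eta>0$ there is $a_2\ge a_0$ such that, for all $\lambda\le1$,
$$R^{\mathbf K}(a')>R^{\mathbf K}(a)\qquad\text{whenever }a\ge a_2\text{ and }a'\ge a+(\gamma-1)^++\eta .\tag{9}$$
This proves (a), because the fixed points with $a\ge a_2$ then lie in an interval of bounded length.

If $\gamma\le1$, Lemma 7(i) gives $m'\ge\gamma m/y\ge\gamma$. By (2),
$$R(a')-R(a)\ge\gamma\big(\mathbb E_{a'}[Y]-\mathbb E_a[Y]\big)\ge\gamma\big(a'-a-2\sigma(a)\big).$$

If $\gamma>1$, let $\mu_0=\min_{[a-1,a]}\mu$, which is at least $1/\gamma$ by (7). Lemma 7 gives
$$\mu_0\,y\le m(y)\le\mu_0\,y^\gamma(a-1)^{1-\gamma},\qquad y\ge a .$$
Hence $R(a')-R(a)\ge\mu_0\big(a'-(a-1)^{1-\gamma}\mathbb E_a[Y^\gamma]\big)$. By Taylor's formula and Lemma 2(iv),
$$(a-1)^{1-\gamma}\,\mathbb E_a[Y^\gamma]=a+\gamma-1+2\gamma\sigma(a)+O(1/a).$$

By Lemma 2(iii), $\sigma(a)\to0$ as $a\to\infty$, uniformly in $\lambda\le1$. In both cases, for large $a_2$, the difference $R(a')-R(a)$ is bounded below by a positive constant depending only on $\gamma$ and $\eta$. Lemma 6 then gives (9). ∎

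**Proof of Theorem 2(b).** By Theorem 1 we may assume $\gamma>1$. Note that $R$ depends only on $\lambda$ and $\gamma$.

*Lower bound.* Since $\lceil\gamma\rceil-1<\gamma$, Lemma 3(iii) shows that for $n$ large,
$$z_0:=\max_{n\le j<n+\lceil\gamma\rceil}R_0(j-1)<n .$$
Take $z\in(z_0,n)$. The function $R_0$ is right-continuous, and $R_0(j-\eta)\ge j-\gamma\eta$. By Lemma 3(ii), for small $\eta$ and then small $\lambda$,
$$R(j-1+\eta)<z<R(j-\eta),\qquad n\le j<n+\lceil\gamma\rceil .\tag{10}$$
For $B_1>0$, this gives a trap in each of these $\lceil\gamma\rceil$ orders.

*Upper bound.* Let $a\in[n-1,n)$ and $a'\in[n'-1,n')$, with $n'-n\ge\lfloor\gamma\rfloor+1$. It suffices to prove that, when $\lambda$ is small, $R(a')>R(a)$ for all such pairs.

We have $a'-a>\lfloor\gamma\rfloor$, so (9) with $\eta=\lfloor\gamma\rfloor+1-\gamma$ settles the case $a\ge a_2$. If $a<a_2$, then $R(a)\le\mathbb E_{a_2}[Y]\le a_2+1$, whereas $R(a')\ge a'/\gamma$ by (7). Only finitely many pairs $(n,n')$ remain, and we fix one.

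Since $U_i\le1$, convexity gives $Z\le n+((Y-n)^+)^\gamma$. By (2) and Lemma 3(ii), uniformly in $a$,
$$R(a)\le n+\mathbb E_n[\xi^\gamma]=n+\pi_n[\xi^\gamma]+o(1).$$
On $[0,1]$ we have $\xi^\gamma\le\xi^2+\frac14(2-\gamma)^+$. Lemma 3(iv) yields
$$R(a)\le n+\frac6{(n+3)(n+4)}+\frac14(2-\gamma)^++o(1).\tag{11}$$

For $a'$, take $N=n'$ if $a'\le n'-1/n'$, and $N=n'+1$ otherwise. In both cases $a'/N\ge1-1/n'$. By convexity, $Z\ge N^{1-\gamma}(Y-H_N)^\gamma$. Jensen's inequality and Lemma 3(i) give, uniformly in $a'$,
$$R(a')\ge n'(1-1/n')^\gamma-o(1).$$
We claim that
$$n'(1-1/n')^\gamma\ge n+\frac1{n+2}+\frac49(2-\gamma)^+ .\tag{12}$$

- If $\gamma\ge2$, the left-hand side is at least $n'(1-1/n')^{n'-n}$. The logarithmic derivative of $x(1-1/x)^{x-n}$ is at least $(x-n-1)/(x(x-1))$, so we may replace $n'$ by $n+2$. This gives $n+1/(n+2)$.
- If $1<\gamma<2$, the left-hand side is at least $x(1-1/x)^\gamma$ with $x=n+2\ge3$. Now use $(1-1/x)^{\gamma-2}\ge1+(2-\gamma)/x$.

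Since $(n+3)(n+4)>6(n+2)$ for $n\ge1$, (11) and (12) give $R(a')>R(a)$ for small $\lambda$. ∎

### C.3. Nearest neighbor STDP

**Proof of Theorem 3.** Set $\Theta(a)=L^2(1-R^{\mathbf K}(a))/\gamma$. The fixed points solve $\Theta(a)=L^2(1-z)/\gamma$. Fix $\varepsilon>0$. For $a\ge\varepsilon L$ and small $\lambda$, Lemma 2(iii) bounds $1/(a\sigma(a))$. Lemma 6 then gives
$$\Theta(a)=\frac{L^2\sigma(a)}a\big(1+O(1/a)\big).\tag{13}$$

*Step 1: the envelopes.* Define
$$\psi_+(x)=x^2(e^{1/x}-1)=\frac{x^2}{d_x},\qquad\psi_-(x)=x^2(1-e^{-1/x})=\frac{x^2}{d_x+1}.$$
Suppose that $a/L\to x\in(0,\infty)$, and write $a=k+t$ with $t\in[1,2)$. By (13) and Lemma 4, all limit points of $\Theta(a)$ lie in $[1/\psi_+(x),1/\psi_-(x)]$.

For $0<c<\infty$, let
$$I_c=\{x>0:\ \psi_-(x)\le1/c\le\psi_+(x)\},$$
and let $I_c=\emptyset$ for other values of $c$. We claim that its length satisfies $|I_c|\le c_*$.

We have $\psi_\pm(x)=x\int_0^1e^{\pm u/x}du$. Both functions are strictly convex, and $\psi_-<\psi_+$. Also $\psi_+'<\psi_-'$, because $(1-v)e^v<(1+v)e^{-v}$ for $v>0$. The function $\psi_-$ increases from $0$ to $\infty$, and $\psi_+$ tends to $\infty$ at both ends. Put $\psi_*=\min\psi_+=\psi_-(c_*)$.

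If $1/c\le\psi_*$, then $I_c=(0,\psi_-^{-1}(1/c)]$, and the claim holds.

If $1/c>\psi_*$, then $I_c=(0,x_1]\cup[x_2,x_3]$. Here $x_1<x_2$ solve $\psi_+=1/c$, and $x_3=\psi_-^{-1}(1/c)$. As $1/c$ increases, $x_1$ decreases. So does $x_3-x_2$, since $0<\psi_+'(x_2)<\psi_-'(x_3)$. The length is therefore at most its limit as $1/c\downarrow\psi_*$, which is $c_*$.

We will also use that $c_*>\psi_*>1.31$. This follows from $\psi_-(x)<x$ and $\psi_+(x)>x+\frac12+\frac1{6x}$.

*Step 2: lower bound.* Fix $c>1/\psi_*$ and let $x_c=\psi_-^{-1}(1/c)$. Take $B_1>0$ and $z=1-\gamma c/L^2$. This rule is Hebbian for small $\lambda$. Let $\mathcal X\subset(0,x_c)$ be a finite union of compact intervals avoiding the finitely many points where $cx^2$ is an integer.

For $x\in\mathcal X$ we have $d_x<cx^2<d_x+1$. So there is $t\in(1,2)$ with $D_x(t)=cx^2$, and $D_x$ has slope $-1$ near $t$. If $k/L\to x$ and $h>0$ is small, Lemma 4 and (13) give
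$$\Theta(k+t-h)\to c+h/x^2,\qquad\Theta(k+t+h)\to c-h/x^2 .$$
Thus $R^{\mathbf K}(k+t-h)<z<R^{\mathbf K}(k+t+h)$ eventually, which gives a trap of order $k+2$.

By compactness of $\mathcal X$ and a subsequence argument, for small $\lambda$ there is such a trap for every integer $k\in L\mathcal X$. Hence $\liminf\mathcal C^{\mathbf K}(\lambda)/L\ge|\mathcal X|$. Let $|\mathcal X|\uparrow x_c$, and then $c\downarrow1/\psi_*$, so that $x_c\uparrow c_*$.

*Step 3: upper bound.* Take any sequence $\lambda\to0$ and any amplitudes with $B_1\ne0$. Along a subsequence, $L^2(1-z)/\gamma\to c\in[-\infty,\infty]$. Fix $A\ge10$.

The fixed points with $a<\varepsilon L$ occupy at most $\varepsilon L+1$ orders. For those with $\varepsilon L\le a\le AL$, Step 1 shows that all limit points of $a/L$ lie in $I_c$. Since $I_c$ consists of at most two intervals, they occupy at most $(|I_c|+o(1))L$ orders.

Suppose that $c>0$. By (13) and Lemma 2(iii), $\Theta\le2/A$ on $[AL,\infty)$ for small $\lambda$. Choosing $A>2/c$ leaves no fixed point there. The total is at most $(c_*+\varepsilon+o(1))L$.

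Suppose that $c\le0$. Then $I_c$ is empty, and we take $A=10$. If $a'>a\ge10L$ are two fixed points, (13) gives
$$\frac{a'}a=\frac{\sigma(a')}{\sigma(a)}\big(1+O(1/a)\big).$$
If $a\ge e^{L/10}$, Lemma 5 gives $\sigma(a')/\sigma(a)\le1+O(1/a)$, so $a'-a=O(1)$. If $a<e^{L/10}$, parts (ii) and (iii) of Lemma 2 give
$$a'-a\le\frac1{\sigma(a)}+O(1)\le a\Big(\exp\frac{1.2L}{a-1}-1\Big)+O(1)\le1.3L+O(1).$$
The total is then at most $(1.3+\varepsilon+o(1))L$, and $1.3<c_*$.

Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### C.4. Anti-Hebbian STDP

**Proof of Theorem 4.** By Lemma 1 with $B_1<0$, we need
$$R^{\mathbf K}(j+\eta)<z<R^{\mathbf K}(j-\eta),\qquad n\le j<n+q .$$
For PA, this follows from (10), with $\mathcal J=(z_0,n)$.

Let $K_{11}=1$. By Lemma 6, we can choose $n$ so that for all $a\ge n-1$ and $\lambda\le1$,
$$\frac{\gamma\sigma(a)}{2a}-C\lambda\le1-R^{\mathbf K}(a)\le\frac{2\gamma\sigma(a)}a+C\lambda .$$
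By Lemma 3(ii), $\sigma(a)\to\sigma_0(a):=\pi_a[\xi]/2$ as $\lambda\to0$. We have $\sigma_0(j-\eta)\le\eta/2$, whereas $\sigma_0(j+\eta)\to\sigma_0(j)>0$ as $\eta\downarrow0$. It therefore suffices to take
$$\mathcal J=\Big\{z\in(0,1):\ 1-z<\min_{n\le j<n+q}\frac{\gamma\sigma_0(j)}{2j}\Big\}.\qquad∎$$
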